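# THE γ-NORM PENALTY FOR GENERALIZED NASH EQUILIBRIUM PROBLEMS: NECESSITY AND COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facchinei and Kanzow solve generalized Nash equilibrium problems by charging each player the γ-norm of his constraint violations, with $1<\gamma<\infty$. We show that this choice is forced and that it has a computational price. We consider jointly convex problems in which each player penalizes a list of constraints containing all those that involve his variables. With at least two players and three constraints, monotone norms give an exact penalty on bounded sets, for all such problems with a Slater point, if and only if they are weighted γ-norms with one exponent and, up to constant factors, one set of weights. For every such γ, the penalized game is PPAD-hard for penalty parameters below the exactness threshold, even if the original game splits into independent least-norm problems with at most five variables each. For the smoothing used by Facchinei and Kanzow, hardness persists when the penalty is exact.

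**Key Words:** Generalized Nash equilibrium problem, Jointly convex problem, Exact penalty function, Equilibrium selection, PPAD-hardness.

## 1 Introduction

We study a Generalized Nash Equilibrium Problem (GNEP) with $N$ players. Player $\nu$ controls $x^\nu\in\mathbb R^{n_\nu}$, and $\mathbf x=(x^\nu,\mathbf x^{-\nu})\in\mathbb R^n$ collects all strategies. Given $\mathbf x^{-\nu}$, he solves

$$\min_{x^\nu}\ \theta_\nu(\mathbf x)\quad\text{s.t.}\quad g_j(\mathbf x)\le 0,\quad j\in J_\nu. \tag{1}$$

All functions are continuously differentiable, $\theta_\nu$ is convex in $x^\nu$, and $g_1,\dots,g_m$ are convex in $\mathbf x$. The *list* $J_\nu\subseteq\{1,\dots,m\}$ contains every $j$ for which $g_j$ depends on $x^\nu$, and every $j$ is on some list. Thus (1) is a jointly convex GNEP [15] with feasible set $\mathbf X=\{\mathbf x: g(\mathbf x)\le0\}$. A constraint is *private* if it is on one list only, and *shared* otherwise.

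A particularly simple case is a *projection game*, in which

$$\theta_\nu(\mathbf x)=\tfrac12\|x^\nu\|^2,\qquad g(\mathbf x)=b-A\mathbf x .$$

If $\mathbf X\neq\emptyset$, its least-norm point solves this game and can be found by convex quadratic programming.

Penalty methods for GNEPs go back to Pang and Fukushima [13] and, in their exact form, to Facchinei and Pang [7]; see also [6, 8, 11]. The method of Facchinei and Kanzow [5] replaces (1) by the Penalized Nash Equilibrium Problem (PNEP)

$$\min_{x^\nu}\ P_\nu(\mathbf x):=\theta_\nu(\mathbf x)+\rho_\nu\|g_{J_\nu}(\mathbf x)_+\|_\gamma ,\qquad 1<\gamma<\infty, \tag{2}$$

which is then solved by smoothing. They choose the γ-norm because it makes the penalty differentiable at infeasible points. When all lists coincide and the constraints are linear or have a Slater point, they show that the penalty parameters stay finite along bounded runs [5, Theorem 2.12]. Ba and Pang [1] show that the 1-norm is not exact even for linear shared constraints, and they too trace the difference to differentiability.

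This suggests that any differentiable norm would serve, and that (2) is easier than (1). We ask whether either is true. Our answers are as follows.

1. Differentiability is not enough. For $N\ge2$ and $m\ge3$, the only monotone norms that are exact for all lists are weighted γ-norms with a common $\gamma\in(1,\infty)$ (Theorem 2.2).
2. For every such γ, solving (2) approximately is PPAD-hard on projection games that split into independent blocks of at most five variables (Theorem 3.2). Here the penalty parameter is below the exactness threshold.
3. The smoothed problems of [5] are PPAD-hard on such games even when the common penalty parameter is exact and exceeds the multipliers by any prescribed factor (Theorem 3.1). In the hard games each variable occurs in at most two constraints. If each occurs in at most one, the smoothed problem reduces to a convex program (Theorem 3.6).

Along the way we describe the equilibria that the smoothing can select, a question raised in [5, Section 3.1]. General concave games and variational inequalities are known to be PPAD-hard [12, 14]. In our instances the game is solved in closed form, and the penalty creates all of the difficulty. We know of no earlier characterization of the exact norms, and of no earlier result in which penalization makes an easy game hard.

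We write $\|\cdot\|_\gamma$ for the γ-norm, $\|\cdot\|$ for the Euclidean norm, and $q:=\gamma/(\gamma-1)$. Positive parts $s_+$ and powers of vectors are taken componentwise, $s_J$ is the subvector indexed by $J$, and $\nabla g$ is the transposed Jacobian. The unit vectors are $e_j$, and $\mathbf 1$ is the vector of ones. A norm is *monotone* if its value does not decrease when the absolute values of the components increase.

## 2 Exact Penalty Norms

Fix $N$ and $m$, and let $M:=\{1,\dots,m\}$. We allow the norm to depend on both the player and his list.

**Definition 2.1** A *norm scheme* assigns a monotone norm $\|\cdot\|_{\nu,J}$ on $\mathbb R^J$ to each player $\nu$ and each nonempty $J\subseteq M$. Its PNEP is (2) with $\|\cdot\|_{\nu,J_\nu}$ in place of $\|\cdot\|_\gamma$; an empty list carries no penalty. The scheme is *exact* for a GNEP if, for every bounded set $B$, there is a $\bar\rho$ such that every solution of the PNEP in $B$ is feasible whenever all $\rho_\nu\ge\bar\rho$.

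A feasible solution of the PNEP solves the GNEP, because $P_\nu=\theta_\nu$ on the feasible set of player $\nu$.

**Theorem 2.2** *Let $N\ge2$ and $m\ge3$. For a norm scheme, the following assertions are equivalent:*

(a) *The scheme is exact for every GNEP (1) in which either $g$ is affine and $\mathbf X\ne\emptyset$, or Slater's condition holds.*

(b) *The scheme is exact for every projection game with one variable per player that satisfies Slater's condition.*

(c) *There are $\gamma\in(1,\infty)$ and positive numbers $w_j$, $c_{\nu,J}$ such that*
$$\|s\|_{\nu,J}=c_{\nu,J}\Big(\sum_{j\in J}w_j|s_j|^\gamma\Big)^{1/\gamma}\qquad\text{for all }\nu,\ J,\ s.$$

The constants in (c) can be absorbed into the penalty parameters and the constraints, so (2) is essentially the only exact scheme. For instance, the differentiable norm $\|\cdot\|_2+\|\cdot\|_3$ is not exact.

The reason is that two players must agree on the relative importance of the constraints they share, whatever other violations one of them sees. Step 3 below turns this into a functional equation and solves it by the classical argument behind Bohnenblust's characterization of $L_p$-spaces [2]. The implication (c) ⇒ (a) adapts the reasoning of [5, Theorem 2.12] and the error bound approach of [1] to unequal lists.

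**Proof.** (a) ⇒ (b) is trivial.

(c) ⇒ (a). We may take $w_j=c_{\nu,J}=1$. There is an $H$ such that $\operatorname{dist}(\mathbf x,\mathbf X)\le H\|g_+(\mathbf x)\|_\gamma$ on $B$. For affine $g$ this is Hoffman's bound [9], and under Slater's condition it follows by moving toward the Slater point. Let $C$ bound the norm of $(\nabla_{x^\nu}\theta_\nu)_{\nu=1}^N$ on $B$.

Let $\mathbf x\in B$ be an infeasible solution of the PNEP, and put $y:=g_+(\mathbf x)^{\gamma-1}\neq0$. For every $\nu$,
$$\rho_\nu\nabla_{x^\nu}g(\mathbf x)\,y=-\|y_{J_\nu}\|_q\,\nabla_{x^\nu}\theta_\nu(\mathbf x).$$
This is stationarity of $P_\nu$ if $y_{J_\nu}\ne0$, and both sides vanish otherwise. Hence $\|\nabla g(\mathbf x)y\|\le C\|y\|_q/\min_\nu\rho_\nu$. If $\mathbf x'$ is the point of $\mathbf X$ nearest to $\mathbf x$, convexity gives
$$\|y\|_q\|g_+(\mathbf x)\|_\gamma=y^Tg(\mathbf x)\le(\nabla g(\mathbf x)y)^T(\mathbf x-\mathbf x')\le\frac{CH}{\min_\nu\rho_\nu}\,\|y\|_q\|g_+(\mathbf x)\|_\gamma .$$
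Therefore $\min_\nu\rho_\nu\le CH$, and any $\bar\rho>CH$ will do.

(b) ⇒ (c). Put $\varphi_{\nu,J}(s):=\|s_+\|_{\nu,J}$. This function is convex and positively homogeneous, so every subgradient $\xi$ at $s$ satisfies $\xi^Ts=\varphi_{\nu,J}(s)$.

*Step 1. Let $\nu\ne\mu$, $s\in\mathbb R^m_+$ and $s_J\neq0$. If $\xi\in\partial\varphi_{\nu,M}(s)$ and $\zeta\in\partial\varphi_{\mu,J}(s_J)$, then $\xi_J$ is a multiple of $\zeta$.*

Suppose not. Then there is an $a\in\mathbb R^m$, supported in $J$, with $\zeta^Ta_J=0$ and $\xi^Ta=\xi^T(s+\mathbf 1)$. Put $a':=s+\mathbf 1-a$, so that $\xi^Ta'=0$. Consider the projection game with
$$g(\mathbf x)=s-a'x^\nu-a\,x^\mu,\qquad J_\nu=M,\qquad J_\mu=J,$$
and all other lists empty. At $\mathbf x=\mathbf 1$ we have $g=-\mathbf 1$, so Slater's condition holds. At $\mathbf x=0$, the two penalized objectives have the subgradients $-\rho_\nu\xi^Ta'=0$ and $-\rho_\mu\zeta^Ta_J=0$. Thus the origin is an infeasible solution of the PNEP for all penalty parameters, contrary to (b).

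*Step 2. All norms of the scheme are multiples of restrictions of one differentiable norm.*

Apply Step 1 with $J=M$ and a fixed $\zeta$. Each $\xi$ is a multiple of $\zeta$, and the equation $\xi^Ts=\varphi_{\nu,M}(s)$ determines the factor. So $\partial\varphi_{\nu,M}(s)$ is a singleton, and $\varphi_{\nu,M}$ is differentiable at each point of $\mathbb R^m_+\setminus\{0\}$.

Now let $J$ be arbitrary and let $s$ be supported in $J$. Step 1 gives
$$\xi_J/\varphi_{\nu,M}(s)=\zeta/\varphi_{\mu,J}(s_J).$$
Hence $\varphi_{\mu,J}$ is differentiable at $s_J$, and the logarithms of $\varphi_{\mu,J}$ and $\varphi_{\nu,M}(\cdot,0)$ have equal gradients on the convex set $\mathbb R^J_+\setminus\{0\}$. These two functions are therefore proportional. As $\nu\neq\mu$ were arbitrary, every $\varphi_{\mu,J}$ is a multiple of a restriction of $f:=\varphi_{1,M}$. Step 1 now reads
$$\nabla_Jf(s)\ \text{ is a multiple of }\ \nabla_Jf(s_J,0)\qquad\text{for all } s\ge0 \text{ with } s_J\ne0. \tag{3}$$

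*Step 3. The function $f$ is a weighted γ-norm on $\mathbb R^m_+$.*

Rescale the coordinates so that $f(e_j)=1$ for all $j$; this preserves (3). For $i\neq j$ put $f_{ij}(a,b):=f(ae_i+be_j)$. A positive level set of $f_{ij}$ in $\mathbb R^2_+$ is a differentiable curve, namely a multiple of $t\mapsto(1-t,t)/f_{ij}(1-t,t)$ with $t\in[0,1]$. By (3), the derivative of $f$ vanishes when $(s_i,s_j)$ moves along this curve and the other coordinates are fixed. Hence $f(s)$ does not change if $(s_i,s_j)$ is replaced by $(f_{ij}(s_i,s_j),0)$ or by $(0,f_{ij}(s_i,s_j))$.

In particular, any entry may be moved to a position that holds a zero. Since $m\ge3$, it follows that $a\circ b:=f_{ij}(a,b)$ does not depend on the ordered pair $(i,j)$. Merging three entries in two ways shows that $\circ$ is associative, and $f(s)=s_1\circ\dots\circ s_m$. The operation is also continuous, nondecreasing and positively homogeneous.

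Let $\alpha_k:=1\circ\dots\circ1$ with $k$ terms. Then $\alpha_k$ is nondecreasing in $k$, and
$$\alpha_{k+l}=\alpha_k\circ\alpha_l,\qquad \alpha_{kl}=\alpha_k\alpha_l,\qquad 1\le\alpha_2\le2 .$$
If $2^i\le k^l<2^{i+1}$, then $\alpha_2^i\le\alpha_k^l\le\alpha_2^{i+1}$. Letting $l\to\infty$ gives $\alpha_k=k^\beta$ with $\beta=\log_2\alpha_2\in[0,1]$.

If $\beta=0$, monotonicity gives $a\circ b=\max\{a,b\}$, which is not differentiable at $(1,1)$. So $\gamma:=1/\beta$ is finite, and $k^{1/\gamma}\circ l^{1/\gamma}=(k+l)^{1/\gamma}$. By homogeneity and continuity, $a\circ b=(a^\gamma+b^\gamma)^{1/\gamma}$. Finally $\gamma\ne1$, because $\|s_+\|_1$ is not differentiable at $e_1$. □

The possibility of giving each player his own exponent is mentioned in [5, Section 3]. In the jointly convex case, this can destroy exactness even when the lists coincide.

**Example 2.3** Consider the projection game with two scalar players and the shared constraints
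$$1-2x^1+4x^2\le0,\qquad 2+x^1-x^2\le0 .$$
The point $(-10,-7)$ is a Slater point. Let player 1 use the 2-norm and player 2 the 3-norm. At the origin the violations are $(1,2)$. The derivatives of the two penalties are proportional to $-2\cdot1+1\cdot2=0$ and $4\cdot1^2-1\cdot2^2=0$. So the origin solves the PNEP for all $\rho_1,\rho_2$. ◇

**Remark 2.4** Theorem 2.2 concerns schemes that must work for every pattern of lists. It does not restrict methods in which all players use one common residual function, as in [1, Section 4]. For a projection game with the 1-norm, the PNEP is easy: the minimizer of the convex function $\sum_\nu\theta_\nu/\rho_\nu+\|g_+\|_1$ solves it. However, the 1-norm is not exact. □

### 2.1 The Equilibria Selected by Smoothing

From now on we use (2). In [5], $P_\nu$ is smoothed to
$$\theta_\nu(\mathbf x)+\rho_\nu\big(\|g_{J_\nu}(\mathbf x)_+\|_\gamma^\gamma+\varepsilon\big)^{1/\gamma}+\tfrac\varepsilon2\|x^\nu\|^2,\qquad\varepsilon>0,$$
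and one solves $F_\varepsilon(\mathbf x)=0$, where $F_\varepsilon$ stacks the players' gradients. Put
$$y:=\big(g_+(\mathbf x)/\varepsilon^{1/\gamma}\big)^{\gamma-1},\qquad r_\nu:=\big(1+\|y_{J_\nu}\|_q^q\big)^{-1/q},\qquad\lambda^\nu:=\rho_\nu r_\nu\,y_{J_\nu}. \tag{4}$$
Differentiation gives
$$F^\nu_\varepsilon(\mathbf x)=\nabla_{x^\nu}\theta_\nu(\mathbf x)+\varepsilon x^\nu+\sum_{j\in J_\nu}\lambda^\nu_j\nabla_{x^\nu}g_j(\mathbf x). \tag{5}$$

We call $\bar{\mathbf x}$ *selected* if $\mathbf x^k\to\bar{\mathbf x}$ for some sequences with $\varepsilon_k\downarrow0$ and $F_{\varepsilon_k}(\mathbf x^k)\to0$, the $\rho_\nu$ being fixed. Every selected point solves the PNEP [5, Proposition 3.2].

The method of [5] increases $\rho_\nu$ when player $\nu$ is infeasible and
$$\|\nabla_{x^\nu}\theta_\nu(\mathbf x)\|>c_\nu\rho_\nu\big\|\nabla_{x^\nu}\|g_{J_\nu}(\mathbf x)_+\|_\gamma\big\|, \tag{6}$$
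where $c_\nu\in(0,1)$. The sum in (5) equals $\|\lambda^\nu\|_q\nabla_{x^\nu}\|g_{J_\nu}(\mathbf x)_+\|_\gamma$. At zeros of $F_\varepsilon$, and up to the term $\varepsilon x^\nu$, the test therefore detects whether $\|\lambda^\nu\|_q>c_\nu\rho_\nu$. This motivates the hypothesis of the next result.

**Proposition 2.5** *Let $\bar{\mathbf x}$ be selected along a sequence on which $\|\lambda^\nu\|_q\le c_\nu\rho_\nu$ for all $\nu$. Then $\bar{\mathbf x}$ solves the GNEP, and there are KKT multipliers $\bar\lambda^\nu$ and a vector $\bar y\ge0$ such that*
$$\bar\lambda^\nu_j=\big(\rho_\nu^q-\|\bar\lambda^\nu\|_q^q\big)^{1/q}\,\bar y_j\qquad\text{for all }\nu\text{ and all }j\in J_\nu. \tag{7}$$

**Proof.** By (4), $(\rho_\nu r_\nu)^q=\rho_\nu^q-\|\lambda^\nu\|_q^q$. So $r_\nu$ is bounded away from zero and $y$ is bounded. Hence $g_+(\mathbf x^k)=\varepsilon_k^{1/\gamma}y^{q-1}\to0$. Along a subsequence $y\to\bar y$, and $\bar y_j=0$ whenever $g_j(\bar{\mathbf x})<0$. Passing to the limit in (4) and (5) gives (7) and the KKT conditions, which are sufficient by convexity. □

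Thus $\bar{\mathbf x}$ is a normalized equilibrium in the sense of Rosen [15], with weights that depend on the players' own multipliers.

**Example 2.6** In a projection game, let player 1 control $x_1,x_2$ and player 2 control $x_3$. The constraints are $x_1+x_3\ge2$ and the private bound $x_2\ge a$, where $a>0$. Take $\rho_1=\rho_2=\rho>a+2$. The multipliers are $(x_1,a)$ and $x_3$, so (7) gives
$$x_1/x_3=\big(1-(a/\rho)^q\big)^{1/q}.$$
A bound on the unrelated variable $x_2$ changes how the shared constraint is split. ◇

## 3 Complexity of the Penalized Game

We now show that the effect in Example 2.6 can simulate circuits. A polynomial-time algorithm for a PPAD-hard problem would yield one for Nash equilibria of bimatrix games [3].

We reduce from PURE-CIRCUIT [4]. An instance is a set of nodes and gates, with cycles allowed. The nodes of a gate are distinct. Each node is the output of exactly one gate and an input of at most one. A solution gives each node a value in $\{0,1,\bot\}$ subject to the following rules.

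- NOT: if the input is $a\in\{0,1\}$, the output is $1-a$.
- NAND: if some input is 0, the output is 1; if both inputs are 1, the output is 0.
- PURIFY (one input, two outputs): at least one output is in $\{0,1\}$; if the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [4, Corollary 2.3].

For a projection game, $F_\varepsilon$ always has a zero. Indeed, $\mathbf x-F_\varepsilon(\mathbf x)/(1+\varepsilon)$ is continuous and has bounded range, so Brouwer's theorem applies. These zeros stay bounded as $\varepsilon\downarrow0$, so selected points and solutions of the PNEP exist as well.

**Theorem 3.1** *Fix $\gamma\in(1,\infty)$. Given a PURE-CIRCUIT instance and an integer $\hat\rho\ge500$, one can construct in polynomial time a projection game with the following properties. In (b)–(d), all players use the same parameter $\rho\in[500,\hat\rho]$, and $\varepsilon\in(0,1]$ is arbitrary.*

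(a) *The game splits into independent blocks with at most five variables and four constraints each, and it has a solution in closed form. Each variable occurs in at most two constraints. The data are integers bounded in terms of $\gamma$ and $\hat\rho$ only.*

(b) *The PNEP and the GNEP have the same solutions. At every zero of $F_\varepsilon$ we have $\|\lambda^\nu\|_q\le125$, and the test (6) is not triggered if $c_\nu\rho\ge125$.*

(c) *A solution of the circuit can be read off from any point within $\infty$-distance 1 of some $\mathbf x$ with $\|F_\varepsilon(\mathbf x)\|_\infty\le1$.*

(d) *Every $\{0,1\}$-valued solution of the circuit is obtained in this way from a zero of $F_\varepsilon$.*

*In particular, it is PPAD-hard to find a point with $\|F_\varepsilon(\mathbf x)\|_\infty\le1$, or a point within $\infty$-distance $1/2$ of a selected equilibrium.*

**Theorem 3.2** *Fix $\gamma\in(1,\infty)$ and a rational common penalty parameter $\rho>0$. Consider projection games that have a Slater point and split into independent blocks of at most five variables. It is PPAD-hard to find an $\mathbf x$ such that each $\partial_{x^\nu}P_\nu(\mathbf x)$ contains a vector of $\infty$-norm at most 1.*

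Some comments precede the proofs. The theory in [5] assumes a solver for the PNEP for every fixed choice of the penalty parameters. By Theorem 3.2, no such solver runs in polynomial time unless all of PPAD does. The parameter in that theorem is below the exactness threshold. This is unavoidable, since the least-norm point solves the PNEP once $\rho$ is large.

Theorem 3.1 shows that the smoothed problems remain hard after the parameter has become exact. It also shows that the selection need not be unique, although it appeared to be in the experiments of [5]. Applying (d) to $k$ disjoint cycles of two NOT gates, and letting $\varepsilon\downarrow0$, gives at least $2^k$ selected equilibria.

Theorems 2.2 and 3.2 together show that changing the norm does not help.

**Corollary 3.3** *Let all players use one monotone, permutation-invariant norm on finitely supported sequences, with $\|e_1\|=1$. Then either the penalty is not exact for some projection game with a Slater point, or the problem in Theorem 3.2 is PPAD-hard for this norm.*

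**Proof.** If the penalty is always exact, Theorem 2.2 and permutation invariance show that the norm is a γ-norm with $1<\gamma<\infty$. □

**The construction.** We first turn the circuit into a directed graph whose arcs $e$ carry thresholds $\tau_e\in\{12,30\}$. Realizing PURIFY by two thresholds follows the pattern of the reductions in [4].

- For a NOT or NAND gate, draw an arc with threshold 12 from each input to the output.
- For a PURIFY gate with input $i$ and outputs $v,v'$, add a node $i'$. Draw arcs $(i,i')$ and $(i',v)$ with threshold 12, and an arc $(i',v')$ with threshold 30.

All in-degrees and out-degrees are at most two. Each node $v$ has two players. The *gate player* controls $z_v$ and one variable $u_e$ for each arc $e$ entering $v$. The *reference player* controls $h_v$ and $p_v$. Put
$$W:=1000\lceil q\rceil\hat\rho^{\lceil q\rceil},\qquad d:=4,\qquad\Lambda:=dW^2 .$$
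The constraint functions are
$$\begin{aligned}g_{v1}&:=\Lambda\,(2W-h_v-z_v),\\ g_{v2}&:=\Lambda\Big(W-p_v-z_v-\sum_{e\text{ leaving }v}(u_e-\tau_e)\Big),\\ g_e&:=\tau_e-u_e .\end{aligned} \tag{8}$$
Each player lists the constraints in which his variables occur. The $g_e$ are private, the others are shared, and no list contains more than $d$ shared constraints.

To treat both theorems at once, fix numbers $\kappa\in[1,2]$, $t\in(0,1]$ and $\beta_\nu\in[0,1/(2W)]$. For a point $\mathbf x$, define
$$y:=(g_+(\mathbf x)/t)^{\gamma-1},\qquad\hat r_\nu:=\big(1+\beta_\nu+\|y_{J_\nu}\|_q^q\big)^{-1/q},$$
$$Q_v:=\rho\Lambda y_{v1}/\kappa,\qquad S_v:=\rho\Lambda y_{v2}/\kappa,\qquad\pi_e:=\rho y_e/\kappa .$$
In any vector $r$ of weights, $r_v$ belongs to the gate player of $v$ and $r'_v$ to the reference player. Consider the following conditions, for all nodes $v$ and all arcs $e=(i,v)$:
$$|h_v-r'_vQ_v|\le1,\quad|p_v-r'_vS_v|\le1,\quad|z_v-r_v(Q_v+S_v)|\le1,\quad|u_e-r_v(S_i+\pi_e)|\le1, \tag{9}$$
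$$\tfrac12\le r_v\le1,\qquad1-\tfrac1W\le r'_v\le1. \tag{10}$$
We call $(\mathbf x,r)$ *admissible* if (9) and (10) hold.

The idea is that $S_v$ carries the value of node $v$. A small incoming signal forces the gate player to violate a bound $g_e$. This lowers his weight, which raises $S_v$.

**Lemma 3.4** (a) *If (9) holds with $r=\hat r$, then $(\mathbf x,\hat r)$ is admissible.*

(b) *If $(\mathbf x,r)$ is admissible, then $g(\mathbf x)\le\mathbf 1$ and $\hat r$ satisfies (10). Moreover, $\hat r_v\ge1-1/W$ if $y_e=0$ for all arcs $e$ entering $v$.*

**Proof.** In both parts, (9) shows that every variable is at least $-1$. If $Q_v$, $S_v$ or $\pi_e$ is positive, the corresponding constraint is violated. This gives $h_v<2W+1$, $p_v<W+63$ or $u_e<30$, respectively. By (9), $r'_vQ_v\le3W$, $r'_vS_v\le3W$ and $r_v\pi_e\le31$. Consequently,
$$r'_v\max\{y_{v1},y_{v2}\}\le\frac6{\rho dW},\qquad r_vy_e\le\frac{62}\rho\le\frac18\quad\text{for } e\text{ entering }v. \tag{11}$$
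Let $Y$ be the largest $y_j$ over all shared constraints, and put
$$\alpha_\nu:=1+\beta_\nu+\sum_{j\in J_\nu,\ j\text{ shared}}y_j^q .$$
If $dY\le1/(2W)$, then $\alpha_\nu\le1+1/W$, and so $\alpha_\nu^{-1/q}\ge1-1/W$.

(a) Here $1/r'_v\le2+dY$ for all $v$. Hence (11) gives $dY\le6(2+dY)/(\rho W)$, and so $dY\le1/(2W)$. For a reference player, $r'_v=\alpha_\nu^{-1/q}\ge1-1/W$. For a gate player,
$$\alpha_\nu r_v^q=1-\sum_{e\text{ entering }v}(r_vy_e)^q\ge\tfrac34 ,$$
so $r_v\ge r_v^q\ge1/2$.

(b) By (10) and (11), $dY\le12/(\rho W)\le1/(2W)$ and $y_e\le1/4$. Thus $y\le\mathbf 1$, and so $g(\mathbf x)\le\mathbf 1$. The weight $\hat r_\nu$ equals $\alpha_\nu^{-1/q}$ for a reference player, and also for a gate player all of whose $y_e$ vanish. For any gate player, $\hat r_v\ge(\alpha_\nu+1/2)^{-1}\ge1/2$. □

**Lemma 3.5** *Let $(\mathbf x,r)$ be admissible and let $v$ be a node.*

(a) *If $r_v\ge1-1/W$, then $S_v\le4$.*

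(b) *If $r_v\le1-500/W$, then $S_v\ge69$.*

(c) *If $S_i\ge2\tau_e+2$ for all arcs $e=(i,v)$, then $\hat r_v\ge1-1/W$.*

(d) *If $S_i\le\tau_e-3$ for some arc $e=(i,v)$, then $\hat r_v\le1-500/W$.*

**Proof.** We use (9) and the bound $g(\mathbf x)\le\mathbf 1$ throughout. In (a) and (b) we drop the index $v$.

(a) We may assume $S>0$, so that $g_{v2}>0$. Since $u_e-\tau_e\ge-1$, we get $p+z<W+2$. Also $h+z\ge2W-1$, so $h-p>W-3$. Hence $r'(Q-S)>W-5$, and therefore
$$Q-S>W-5 .$$
On the other hand, $p+z<W+2$ gives $(1-1/W)(Q+2S)<W+4$, so
$$Q+2S<W+6 .$$
Subtracting, $3S<11$.

(b) Let $e$ leave $v$. If $\pi_e>0$, then $u_e<\tau_e$; otherwise $u_e\le S+1$. In both cases $u_e-\tau_e\le S+1$. Also $p\le S+1$, so $g_{v2}\le1$ gives
$$z\ge W-4-3S. \tag{12}$$
If $Q>0$, then $h<2W-z$. Hence $r'Q\le W+5+3S$, which also holds if $Q=0$. Since $r/r'\le1-499/W$, we obtain $rQ\le W-494+3S$. Thus
$$z\le rQ+S+1\le W-493+4S .$$
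Together with (12), this gives $7S\ge489$.

(c) For each entering arc, $u_e\ge S_i/2-1\ge\tau_e$, so $y_e=0$. Apply Lemma 3.4(b).

(d) From $u_e\ge\tau_e-1$ we get $r_v(S_i+\pi_e)\ge\tau_e-2$. Hence $\pi_e\ge1$ and $y_e\ge1/\rho$. Since $W\ge1000q\rho^q$,
$$\hat r_v\le(1+\rho^{-q})^{-1/q}\le1-\frac{\rho^{-q}}{2q}\le1-\frac{500}W. \qquad\square$$

**Proof of Theorem 3.1.** Take $\kappa=1+\varepsilon$, $t=\varepsilon^{1/\gamma}$ and $\beta_\nu=0$. For $r=\hat r$, the four expressions inside the absolute values in (9) are the components of $F_\varepsilon(\mathbf x)/\kappa$.

(a) The block of node $v$ consists of $h_v$, $p_v$, $z_v$, the $u_e$ with $e$ leaving $v$, and the constraints on these variables. The objective functions are sums over the variables, so the blocks are independent games. The point $h_v=z_v=W$, $p_v=0$, $u_e=\tau_e$ is a solution. Its multipliers are $W/\Lambda$ for $g_{v1}$, zero for $g_{v2}$, and $\tau_e$ for $g_e$.

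(b) Let $\mathbf x$ solve the PNEP. Since $A\ge0$, stationarity gives $\mathbf x\ge0$. Suppose that a shared constraint is violated, and take the most violated one. Its reference player gives it a multiplier of at least $\rho/d$. His variable in this constraint is then at least $\rho\Lambda/d>2W+60$, so the constraint is satisfied, a contradiction.

Hence only bounds can be violated. The most violated bound of a gate player has a multiplier of at least $\rho/2$. This gives $u_e\ge250>\tau_e$, again a contradiction. So $\mathbf x$ is feasible and solves the GNEP.

Conversely, let $\mathbf x$ solve the GNEP. The KKT conditions give $\mathbf x\ge0$, and a constraint with a positive multiplier is active. So a bound has a multiplier of at most 30, and a shared constraint has one of at most $(2W+60)/\Lambda$. Each player's multiplier vector therefore has $q$-norm at most $61\le\rho$. Divided by $\rho$, it is a subgradient of $s\mapsto\|s_+\|_\gamma$ at $g_{J_\nu}(\mathbf x)$. Thus $\mathbf x$ solves the PNEP.

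At a zero of $F_\varepsilon$, Lemma 3.4(a) and (11) give $\|\lambda^\nu\|_q\le2\cdot62+\rho dY\le125$. For an infeasible player,
$$(1+\varepsilon)\nabla_{x^\nu}\theta_\nu(\mathbf x)=-\|\lambda^\nu\|_q\,\nabla_{x^\nu}\|g_{J_\nu}(\mathbf x)_+\|_\gamma ,$$
so (6) fails if $c_\nu\rho\ge125$.

(c) Let $\|F_\varepsilon(\mathbf x)\|_\infty\le1$. By Lemma 3.4(a), $(\mathbf x,\hat r)$ is admissible. Given numbers $\tilde p_v$ with $|\tilde p_v-p_v|\le1$, assign to $v$ the value 0 if $\tilde p_v\le6$, the value 1 if $\tilde p_v\ge64$, and $\bot$ otherwise. Since $|\tilde p_v-\hat r'_vS_v|\le2$, we have
$$S_v\le4\ \Rightarrow\ \text{value }0\ \Rightarrow\ S_v\le9,\qquad\quad S_v\ge69\ \Rightarrow\ \text{value }1\ \Rightarrow\ S_v\ge62 .$$
Now apply Lemma 3.5 with $r=\hat r$. A node has value 1 if some predecessor has value 0, and it has value 0 if all its predecessors have value 1. This verifies the NOT and NAND gates, and the PURIFY gates whose input is 0 or 1.

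For an arbitrary PURIFY gate, either $S_{i'}\ge26$ or $S_{i'}\le27$. In the first case, the output with threshold 12 has value 0. In the second, the output with threshold 30 has value 1.

(d) Extend the given solution by assigning to each added node $i'$ the negation of $i$. Then a node has value 1 exactly when some predecessor has value 0. Let $\mathcal R$ be the box of weights that satisfy (10), with $r_v\le1-500/W$ at nodes of value 1 and $r_v\ge1-1/W$ at nodes of value 0. For $r\in\mathcal R$, let $\mathbf x(r)$ minimize the strongly convex function
$$\sum_\nu\frac{(1+\varepsilon)\|x^\nu\|^2}{2\rho r_\nu}+\frac{\|g_+(\mathbf x)\|_\gamma^\gamma}{\gamma\,\varepsilon^{1/q}}. \tag{13}$$
The minimizer is continuous in $r$, and it makes the expressions in (9) vanish. So $(\mathbf x(r),r)$ is admissible.

By Lemma 3.5(a) and (b), $S_v\le4$ at nodes of value 0 and $S_v\ge69$ at nodes of value 1. By Lemmas 3.4(b) and 3.5(c), (d), the weights $\hat r$ computed at $\mathbf x(r)$ lie in $\mathcal R$. Brouwer's theorem gives a fixed point of $r\mapsto\hat r$. The corresponding $\mathbf x(r)$ is a zero of $F_\varepsilon$ with the prescribed values.

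Finally, a point within distance $1/2$ of a selected equilibrium satisfies the hypothesis of (c) for some $\varepsilon_k$. □

**Proof of Theorem 3.2.** The PNEP depends only on the product $\rho g$, so we may assume $\rho=\hat\rho=500$. Enlarge the game (8) by giving each player a new variable $x_0^\nu$ and the private constraint
$$g_0^\nu:=1+\delta(2-x_0^\nu)\le0,\qquad\delta:=\frac1{16\lceil\gamma\rceil W}.$$
Each new variable forms its own block. Any point with sufficiently large coordinates is a Slater point.

Let $\mathbf x$ be as in the theorem. The $x_0^\nu$-component of a subgradient of $P_\nu$ is $x_0^\nu-\rho\delta\xi$ for some $\xi\in[0,1]$. Since $\rho\delta\le1$, we get $-1\le x_0^\nu\le2$, and so $1\le g_0^\nu\le1+3\delta$. Thus every player is infeasible, $P_\nu$ is differentiable at $\mathbf x$, and
$$\beta_\nu:=(g_0^\nu)^\gamma-1\in[0,1/(2W)].$$
With these $\beta_\nu$ and $\kappa=t=1$, the remaining components of the gradients are the expressions in (9) for $r=\hat r$. The argument for Theorem 3.1(c) now yields a solution of the circuit. □

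The same proofs work if every player lists all shared constraints. One only takes $d$ to be their number, and the data are then bounded by a constant times $d$.

### 3.1 Tractable Cases

The number two in Theorem 3.1(a) cannot be lowered without changing the nature of the problem. The comparison argument below is standard for monotone subhomogeneous maps; see, for example, [16].

**Theorem 3.6** *Consider a projection game in which $A$ has no zero row and each variable occurs in at most one constraint. For all $\gamma\in(1,\infty)$, $\rho_\nu>0$ and $\varepsilon>0$, the map $F_\varepsilon$ has exactly one zero. It is obtained from the unique solution of a convex program in at most $m$ variables.*

**Proof.** Let $A_\nu$ consist of the columns of player $\nu$, and let $A_{j\nu}$ be its $j$-th row. Put $t:=\varepsilon^{1/\gamma}$ and $\omega_{j\nu}:=\rho_\nu\|A_{j\nu}\|^2/(1+\varepsilon)$. By (5), a zero is determined by its vector $y$ through
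$$x^\nu=\rho_\nu r_\nu(y)A_\nu^Ty/(1+\varepsilon).$$
The rows of $A$ have disjoint supports, so the definition of $y$ becomes
$$t\,y_j^{q-1}=\Big(b_j-y_j\sum_\nu\omega_{j\nu}r_\nu(y)\Big)_+ .$$
If $b_j\le0$, then $y_j=0$, and we discard this index. For the other indices, $y_j>0$ and
$$T_j(y):=t\,y_j^{q-1}+y_j\sum_\nu\omega_{j\nu}r_\nu(y)=b_j .$$

A solution $y^*$ exists because $F_\varepsilon$ has a zero. Let $y\ge0$ satisfy $T(y)\le b$, and suppose that $\sigma:=\max_iy_i/y_i^*>1$, with the maximum attained at $j$. Then
$$r_\nu(y)\ge r_\nu(\sigma y^*)\ge r_\nu(y^*)/\sigma ,$$
so $T_j(y)>T_j(y^*)=b_j$, a contradiction. Hence $y^*$ is the greatest element of $\{y\ge0:T(y)\le b\}$, and it is the only solution.

In the variables $s_j:=y_j^q$, this set is described by $0\le s_j<(b_j/t)^\gamma$ and
$$s_j\big(b_j-t\,s_j^{1/\gamma}\big)^{-q}\le\Big(\sum_\nu\omega_{j\nu}\Big(1+\sum_{i\in J_\nu}s_i\Big)^{-1/q}\Big)^{-q}.$$
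The left side is convex, being a series in the powers $s_j^{1+k/\gamma}$, $k\ge0$, with positive coefficients. The right side is concave, being a multiple of a power mean with negative exponent of positive affine functions. So $(y^*)^q$ is the unique maximizer of $\sum_js_j$ over a convex set. □

**Remark 3.7** Unlike Theorem 3.2, Theorem 3.1 depends on the smoothing. Suppose that the norm $s=\|g_{J_\nu}(\mathbf x)_+\|_\gamma$ is smoothed in the manner of Huber [10], by
$$\frac{s^\gamma}{\gamma\,\varepsilon^{1/q}}\quad\text{if }s\le\varepsilon^{1/\gamma},\qquad\qquad s-\frac{\varepsilon^{1/\gamma}}q\quad\text{otherwise}.$$
Then (5) holds with $r_\nu=\min\{1,1/\|y_{J_\nu}\|_q\}$. Consider a feasible projection game whose least-norm point $\bar{\mathbf x}$ has the multiplier $\bar\lambda$, and take a common parameter $\rho\ge(1+\varepsilon)\|\bar\lambda\|_q$.

Let $\mathbf x$ minimize the convex function (13) with all $r_\nu=1$, so that $(1+\varepsilon)(\mathbf x-\bar{\mathbf x})=A^T(\rho y-(1+\varepsilon)\bar\lambda)$. Multiplying by $\mathbf x-\bar{\mathbf x}$ gives $\rho\,y^Tg_+(\mathbf x)\le(1+\varepsilon)\bar\lambda^Tg_+(\mathbf x)$. By Hölder's inequality, $\|y\|_q\le1$. So all weights are indeed equal to one, and $\mathbf x$ solves the smoothed game. □

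## 4 Conclusions

Among monotone norms, the γ-norms are the only ones that give an exact penalty for jointly convex GNEPs with arbitrary lists. They do so by giving each player a weight that depends on all of his violations. This weight couples parts of a game that are otherwise independent, and it makes the penalized game PPAD-hard even for projection games.

These are worst-case results, and they do not conflict with the good numerical behavior reported in [5]. They do suggest that a smoothing whose weights are constant near the feasible set deserves to be tested. We have not treated penalty functions that are not norms, and we leave open whether one of them can be both exact and tractable for arbitrary lists.
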